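# A Short Convergence Proof for Personalized Invariant Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Guo and Zhang (2022) introduced PerInvFL, a federated method that trains a global invariant model together with one personalized model per client. Their convergence theorem gives an $\mathcal O(T^{-2/3})$ rate for the global model on smooth non-convex losses and bounds the distance of the personalized models from it. We prove both parts from first principles in about a page. The largest displacement of a client during a round satisfies a single linear inequality, which replaces the usual drift recursion. The personalized bound follows directly from the update rule, without Moreau envelopes. The resulting rate has explicit constants, allows larger step sizes, and omits one of the three original terms.

## 1 Introduction

Clients in federated learning hold differently distributed data, and each client may be tested in an environment that it never saw during training. PerInvFL [1] addresses both difficulties. The clients jointly minimize an invariant risk minimization (IRM) loss, and each client also minimizes its own IRM loss with a quadratic pull toward the shared model.

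Our subject is the convergence theorem for this algorithm, Theorem 2 of [1]. We take it as the main theorem because it accounts for most of that paper's proofs. The other two theorems of [1] are false as printed, as we show in Appendix A.3.

For the global model, the original proof applies Young's inequality five times and solves a recursion for the squared client drift. For the personalized models, it refers to the analysis of a different algorithm [2]. This note makes the following contributions:

- We prove the global rate from one inequality for the drift and one descent step, with no recursion over local steps and no use of Young's inequality.
- We prove the personalized bound with an explicit constant, for every inner step size, regularization weight and initialization. No external result is used.
- As a supplement, we give conditions under which this constant stays bounded as the number of rounds grows, and we show that some such conditions are necessary.

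## 2 Related work

### 2.1 Local gradient methods

The global iterates of PerInvFL are those of full-gradient FedAvg [3] with a server step size. The $T^{-2/3}$ rate for such methods is known from Karimireddy et al. [4], and we do not claim it as new. Their analysis, which [1, 2] follow in outline, unrolls a recursion for the squared drift. Wang et al. [5] instead bound the summed squared drift by an expression containing itself and then rearrange. Recent work [6] also proceeds through squared drift. The analyses in [4–6] cover stochastic gradients, which neither [1] nor this note treats.

The closest arguments to ours view a whole round as one inexact gradient step. Bertsekas and Tsitsiklis [7] do this for incremental methods, and Crawshaw et al. [8] do it for local gradient descent on logistic regression. Mitra et al. [9] unroll an unsquared drift recursion for FedLin.

Our descent step is the standard one for biased gradients, as in Ajalloeian and Stich [10, Lemma 2]. Our drift step applies the rearrangement idea of [5] to the largest unsquared displacement, as in the classical short-time estimate for a Lipschitz differential equation. This choice leaves no square to split and no recursion to solve.

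### 2.2 Personalized and invariant learning

Pulling a personal model toward a separately trained global model is the scheme of Ditto [11]. The form of the personalized bound comes from pFedMe [2, Theorem 2]. That theorem concerns gradients of Moreau envelopes. It assumes a regularization weight that is large relative to the smoothness constant, as well as a prescribed accuracy of the inner solver. Our Theorem 1 assumes neither.

IRM is due to Arjovsky et al. [12]. Kamath et al. [13] showed that its practical form can miss the intended invariant predictor.

**Table 1: The two proofs compared.**

| Step | Proof in [1] | This note |
|---|---|---|
| Client drift | Squared recursion, two geometric sums | One linear inequality |
| Descent | Cross term and squared step bounded separately | One completed square |
| Step size | Balances three terms | Balances two terms |
| Personalized models | Deferred to [2] | Triangle inequality on the update |

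## 3 Problem formulation

**Notations.** There are $N$ clients and $T$ rounds. The dataset $D_i$ of client $i$ is a mixture of $K_i\le K$ training contexts $e_j^i$. The risk of a model $f_\theta$ under a loss $\ell$ is $\mathcal R(f_\theta;e)$. A function is $M$-smooth if its gradient is $M$-Lipschitz. For an array $u=(u_{i,t})$ we use the norm

$$\|u\|_{\rm av}=\Big(\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}\|u_{i,t}\|^2\Big)^{1/2}.$$

### 3.1 Invariant learning

The IRM loss on an environment $e$ is

$$\mathcal L_{IRM}(\theta;e)=\mathcal R(f_\theta;e)+\lambda\big(\partial_w\mathcal R(wf_\theta;e)|_{w=1}\big)^2.$$

The pooled loss of client $i$, the global loss, and the personal loss of client $i$ are, respectively,

$$\mathcal L^i=\mathcal L_{IRM}(\cdot\,;D_i),\qquad \mathcal L=\frac1N\sum_{i=1}^N\mathcal L^i,\qquad \mathcal P^i=\sum_{j=1}^{K_i}\mathcal L_{IRM}(\cdot\,;e^i_j).$$

### 3.2 The algorithm

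In round $t$, each client sets $\nu^t_{i,0}=\nu_t$ and takes $R$ local steps, after which the server aggregates:

$$\nu^t_{i,r+1}=\nu^t_{i,r}-\gamma\nabla\mathcal L^i(\nu^t_{i,r}),\qquad \nu_{t+1}=(1-\alpha)\nu_t+\frac\alpha N\sum_{i=1}^N\nu^t_{i,R}.$$

Before local step $r$, the client runs an inner loop of $S$ steps with *anchor* $\nu^t_{i,r}$:

$$\theta_i^{s+1}=\theta_i^s-\eta\big(\nabla\mathcal P^i(\theta_i^s)+2\beta(\theta_i^s-\nu^t_{i,r})\big).\tag{1}$$

We write $\theta_i^S(\nu_t)$ for the output of the loop anchored at $\nu^t_{i,0}=\nu_t$, and $\theta^0_{i,t}$ for its starting point. The pseudocode of [1] leaves open how successive inner loops are initialized, so we allow arbitrary starting points.

## 4 Theoretical analysis

**Assumption 1 (Smoothness).** The IRM loss is $L_F$-smooth on each context $e_j^i$ and on each dataset $D_i$.

**Assumption 2 (Bounded variance).** For all $\nu$, $\ \frac1N\sum_i\|\nabla\mathcal L^i(\nu)-\nabla\mathcal L(\nu)\|^2\le\delta_L^2$.

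These are the hypotheses as used in the proof in [1]. That paper states smoothness for contexts and applies it to the $D_i$, which it treats as environments. Its printed variance condition is centered at the sum of the gradients. This implies Assumption 2, because the mean minimizes the mean squared deviation.

Let $t^\star$ be uniform on $\{0,\dots,T-1\}$, and put

$$G^2=\mathbb E\|\nabla\mathcal L(\nu_{t^\star})\|^2,\qquad \Delta_{\mathcal L}=\mathcal L(\nu_0)-\mathcal L(\nu_T).$$

For the inner loop, put

$$\rho=|1-2\eta\beta|+\eta KL_F,\qquad A=\eta\sum_{s=0}^{S-1}\rho^s,$$

$$a=\|\theta^0_{i,t}-\nu_t\|_{\rm av},\qquad \kappa=\|\nabla\mathcal P^i(\nu_t)-\nabla\mathcal L^i(\nu_t)\|_{\rm av}.$$

**Theorem 1 (Convergence).** *Let Assumptions 1 and 2 hold. Let $0<\alpha\le1$, $\ R,S,T\ge1$, $\ \eta>0$, $\ \beta\ge0$ and $0<\varepsilon_0\le\frac14$.*

1. *There is a step size $0\le\gamma\le\varepsilon_0/(RL_F)$, positive unless $\nu_0$ is already stationary, for which*

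$$G^2\le 8\max\Big\{\frac{\Delta_{\mathcal L}L_F}{\varepsilon_0\alpha T},\ \Big(\frac{\Delta_{\mathcal L}\delta_LL_F}{\alpha T}\Big)^{2/3}\Big\}.$$

2. *For every $\gamma\ge0$, with the finite constant $C=3A^2(\delta_L^2+\kappa^2)+3\rho^{2S}a^2$,*

$$\frac1N\sum_{i=1}^N\mathbb E\|\theta_i^S(\nu_{t^\star})-\nu_{t^\star}\|^2\le3A^2G^2+C.$$

**Corollary 1 (Explicit step size).** *Let $\bar\Delta>0$ be an upper bound on $\mathcal L(\nu_0)-\inf\mathcal L$, and let $\bar B=\bar\Delta L_F/(\alpha T)$. The choice $\gamma RL_F=\min\{\varepsilon_0,(\bar B/\delta_L^2)^{1/3}\}$ gives*

$$G^2\le4\bar B/\varepsilon_0+8(\bar B\delta_L)^{2/3}=\mathcal O(T^{-2/3}).$$

Appendix A.1 proves both statements.

**Remark 1 (Recovering Theorem 2 of [1]).** Take $\varepsilon_0=1/\sqrt{32(R+3)}$. The range of $\gamma$ is then exactly the one in [1], and part 1 gives

$$G^2=\mathcal O\Big(\frac{\Delta_{\mathcal L}R^{1/2}L_F}{\alpha T}+\frac{(\Delta_{\mathcal L}\delta_LL_F)^{2/3}}{\alpha^{2/3}T^{2/3}}\Big).$$

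This is the original bound without its $T^{-3/4}$ term. Taking $\varepsilon_0=\frac14$ also removes the factor $R^{1/2}$. Part 2 is the original personalized bound with its constants made explicit.

In two places we read the printed statement according to its proof.

- The step size is tuned within its range. The bound cannot hold for every small $\gamma$: from a non-stationary start, $\Delta_{\mathcal L}\to0$ as $\gamma\to0$, while $G$ does not tend to zero.
- The first denominator is printed as $\beta T$, whereas the proof in [1] yields $\alpha T$. The global iterates do not depend on $\beta$.

The statement in [1] asks only that $C$ be finite, but one would also like $C$ not to grow with $T$. This is immediate when each client has one context, as in the experiments of [1], and each inner loop starts at its anchor. In that case $a=\kappa=0$ and $C=3A^2\delta_L^2$. The next result covers several contexts and warm starts.

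**Proposition 1 (Uniformity in $T$).** *In Theorem 1, use the step size constructed for part 1. Let $\ell$ be nonnegative and convex in the prediction, as are the squared loss and the cross-entropy of logits. Suppose that either*

- *(a) each inner loop starts at its anchor, or*
- *(b) each inner loop starts where the previous one ended, and $\rho<1$.*

*Then $C$ has an upper bound independent of $T$.*

**Remark 2.** The condition $\rho<1$ holds whenever $2\beta>KL_F$ and $2\eta\beta\le1$. Appendix A.2 proves the proposition and shows that Assumptions 1 and 2 alone cannot give uniformity. Theorem 1 does not depend on that section.

## 5 Conclusion

Within one round, a client moves by at most a small multiple of its initial gradient. The round is therefore a gradient step with a small error, and summing over rounds gives the global rate. The personalized models stay near the global model because they result from $S$ applications of a Lipschitz map. These two observations prove the whole convergence theorem for PerInvFL.

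## References

[1] X. Tang, S. Guo, J. Zhang. Exploiting personalized invariance for better out-of-distribution generalization in federated learning. arXiv:2211.11243, 2022.

[2] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[3] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[4] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[5] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

[6] Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

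[7] D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. SIAM J. Optim. 10(3):627–642, 2000.

[8] M. Crawshaw, B. Woodworth, M. Liu. Local steps speed up local GD for heterogeneous distributed logistic regression. ICLR, 2025.

[9] A. Mitra, R. Jaafar, G. J. Pappas, H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. NeurIPS, 2021.

[10] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[11] T. Li, S. Hu, A. Beirami, V. Smith. Ditto: Fair and robust federated learning through personalization. ICML, 2021.

[12] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[13] P. Kamath, A. Tangella, D. J. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? AISTATS, 2021.

## A Appendix

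Throughout, write $L=L_F$, $\ \delta=\delta_L$, $\ \varepsilon=\gamma RL$, $\ h=\alpha\gamma R$ and $B=\Delta_{\mathcal L}L/(\alpha T)$.

### A.1 Proof of Theorem 1

A second moment is the squared mean plus the variance, so Assumption 2 says

$$\frac1N\sum_i\|\nabla\mathcal L^i(\nu)\|^2\le\|\nabla\mathcal L(\nu)\|^2+\delta^2.\tag{2}$$

**Proof of part 1.** Suppose first that $0<\varepsilon\le\frac14$.

*Drift.* Let $d_{i,t}=\max_{0\le r\le R}\|\nu^t_{i,r}-\nu_t\|$. Each of the $R$ local steps has length at most $\gamma(\|\nabla\mathcal L^i(\nu_t)\|+Ld_{i,t})$. Hence $Ld_{i,t}\le\varepsilon(\|\nabla\mathcal L^i(\nu_t)\|+Ld_{i,t})$, and so

$$Ld_{i,t}\le\tfrac43\,\varepsilon\,\|\nabla\mathcal L^i(\nu_t)\|.\tag{3}$$

*Descent.* The server update is $\nu_{t+1}=\nu_t-hg_t$, where $g_t$ is the mean of the $NR$ gradients $\nabla\mathcal L^i(\nu^t_{i,r})$, $0\le r<R$. By smoothness, (3) and (2),

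$$\|g_t-\nabla\mathcal L(\nu_t)\|^2\le\frac1N\sum_i(Ld_{i,t})^2\le2\varepsilon^2\big(\|\nabla\mathcal L(\nu_t)\|^2+\delta^2\big).$$

Since $\mathcal L$ is $L$-smooth and $hL=\alpha\varepsilon\le1$,

$$\begin{aligned}\mathcal L(\nu_{t+1})-\mathcal L(\nu_t)&\le-h\langle\nabla\mathcal L(\nu_t),g_t\rangle+\tfrac h2\|g_t\|^2\\&=\tfrac h2\|g_t-\nabla\mathcal L(\nu_t)\|^2-\tfrac h2\|\nabla\mathcal L(\nu_t)\|^2\\&\le h\varepsilon^2\delta^2-\tfrac h4\|\nabla\mathcal L(\nu_t)\|^2.\end{aligned}\tag{4}$$

Summing over $t$ and dividing by $hT/4$ gives

$$G^2\le4B/\varepsilon+4\varepsilon^2\delta^2.\tag{5}$$

*Step size.* If $\nabla\mathcal L(\nu_0)=0$, take $\gamma=0$, and both sides of the claim vanish. Otherwise $G^2$ is a continuous function of $\varepsilon$ and is at least $\|\nabla\mathcal L(\nu_0)\|^2/T>0$. So there is a largest $\varepsilon\in(0,\varepsilon_0]$ with $8\varepsilon^2\delta^2\le G^2$. For this value, (5) gives

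$$8\varepsilon^2\delta^2\le G^2\le8B/\varepsilon.\tag{6}$$

If $\varepsilon=\varepsilon_0$, we are done. If not, continuity forces equality on the left, and then $G^6\le8\varepsilon^2\delta^2\,(8B/\varepsilon)^2=8^3(B\delta)^2$, as required.

**Proof of part 2.** With anchor $\nu_t$, update (1) reads

$$\theta_i^{s+1}-\nu_t=(1-2\eta\beta)(\theta_i^s-\nu_t)-\eta\nabla\mathcal P^i(\theta_i^s).$$

Since $\mathcal P^i$ is $KL$-smooth,

$$\|\theta_i^{s+1}-\nu_t\|\le\rho\|\theta_i^s-\nu_t\|+\eta\|\nabla\mathcal P^i(\nu_t)\|.\tag{7}$$

Apply this $S$ times, and then use the triangle inequality for $\|\cdot\|_{\rm av}$ together with (2):

$$\|\theta_i^S(\nu_t)-\nu_t\|_{\rm av}\le\rho^Sa+A\|\nabla\mathcal P^i(\nu_t)\|_{\rm av}\le\rho^Sa+A\kappa+A\sqrt{G^2+\delta^2}.$$

Squaring and using $(x+y+z)^2\le3(x^2+y^2+z^2)$ proves the claim. ∎

Corollary 1 follows by substituting its step size into (5) and using $B\le\bar B$.

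### A.2 Proof of Proposition 1

Here "bounded" means bounded independently of $T$. By (6), $Th\varepsilon^2\delta^2\le\Delta_{\mathcal L}\le\mathcal L(\nu_0)$. Hence (4) gives $\mathcal L(\nu_t)\le2\mathcal L(\nu_0)$ for all $t\le T$. This also holds when $\gamma=0$.

**Bounding $\kappa$.** Let $\pi>0$ be the smallest mixture weight of any context in any $D_i$, and let $c=\max_{i,j}\mathcal R(0;e_j^i)$. Fix $i$ and $\theta$, and put $p_j=\partial_w\mathcal R(wf_\theta;e_j^i)|_{w=1}$. The corresponding derivative $p$ for $D_i$ is the weighted mean of the $p_j$.

Convexity and nonnegativity give

$$p_j\ge\mathcal R(f_\theta;e_j^i)-\mathcal R(0;e_j^i)\ge-c.$$

Therefore $0\le\pi(p_j+c)\le p+c$, and so $|p_j|\le(|p|+c)/\pi$. Also $\sum_j\mathcal R(f_\theta;e_j^i)\le\mathcal R(f_\theta;D_i)/\pi$. Together these give

$$\mathcal P^i\le2K\pi^{-2}(\mathcal L^i+\lambda c^2).$$

A nonnegative $M$-smooth function $F$ satisfies $\|\nabla F\|^2\le2MF$, because

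$$0\le F\big(x-\nabla F(x)/M\big)\le F(x)-\|\nabla F(x)\|^2/(2M).$$

Apply this to $\mathcal P^i$ and $\mathcal L^i$, and average over $i$ and $t$. Since $\mathcal L(\nu_t)\le2\mathcal L(\nu_0)$, both $\|\nabla\mathcal P^i(\nu_t)\|_{\rm av}$ and $\|\nabla\mathcal L^i(\nu_t)\|_{\rm av}$ are bounded. Hence so is $\kappa$.

**Bounding $a$.** In case (a), $a=0$. In case (b), every anchor of client $i$ in round $t$ lies within $d_{i,t}$ of $\nu_t$. Thus (7) holds for all $RS$ inner steps of the round once its last term is replaced by

$$u_{i,t}=\eta\|\nabla\mathcal P^i(\nu_t)\|+2\eta\beta d_{i,t}.$$

Put $a_{i,t}=\|\theta^0_{i,t}-\nu_t\|$. Since $\rho<1$ and $\|\nu_{t+1}-\nu_t\|\le\frac1N\sum_jd_{j,t}$,

$$a_{i,t+1}\le\rho\,a_{i,t}+\frac{u_{i,t}}{1-\rho}+\frac1N\sum_jd_{j,t}.$$

Taking norms and rearranging yields

$$(1-\rho)a\le\max_ia_{i,0}+\frac{\|u\|_{\rm av}}{1-\rho}+\|d\|_{\rm av}.$$

The right side is bounded by (3) and the gradient bounds above. ∎

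**Why conditions are needed.** Take $N=R=S=\alpha=1$, $\ \delta=0$, $\ \lambda>0$ and the constant model $f_\theta\equiv\theta\in\mathbb R$. In each example below, Assumptions 1 and 2 hold and $G$ is bounded, but the left side of part 2 tends to infinity with $T$.

- *Unstable warm start.* Let $\ell\equiv0$, $\ \eta\beta>1$ and $\theta^0\ne\nu_0$. Each round multiplies $\theta-\nu_0$ by $1-2\eta\beta<-1$.
- *Restart at a fixed point $\theta^0$.* Let $\ell(u,y)=\varphi(u):=\log(1+e^{-u})$ and $\nu_0=2$. Then $\mathcal L=\varphi+\lambda\theta^2(\varphi')^2$ has bounded second derivative, and $\mathcal L'<0$ on $[2,\infty)$, so $\nu_t\to\infty$. The difference $\theta^1-\nu_t=(1-2\eta\beta)(\theta^0-\nu_t)-\eta\mathcal L'(\theta^0)$ diverges when $2\eta\beta\neq1$.
- *A loss unbounded below.* Let $\ell(u,y)=\varphi(u)+yu$, with two equally weighted contexts $y=\pm1$ and $\nu_0=2$. The global loss is the same as in the previous example, while $\mathcal P=2\mathcal L+2\lambda\theta^2$. Starting at the anchor gives $\theta^1-\nu_t=-\eta(2\mathcal L'(\nu_t)+4\lambda\nu_t)$, which diverges.

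### A.3 The other two theorems of [1]

**Theorem 1 of [1].** Let $\Phi_i$ be the invariant features of client $i$, and let $\Phi_g=\bigcap_i\Phi_i$. Suppose a fraction $p$ of the clients have unshared features $Z_j\subseteq\Phi_j$ with $I(Y;Z_j)=\delta_0>0$. The theorem claims that personalization raises the best attainable mutual information with $Y$ by at least $p\delta_0$ on average.

For a counterexample, let $Y=U$ be a fair bit, and let $V$ be $U$ flipped independently with probability $\frac14$. Take $\Phi_1=\{U,V\}$, $\ \Phi_2=\{U\}$ and $Z_1=\{V\}$. Then $p\delta_0>0$. But the shared feature $U$ already determines $Y$, so the gain is zero.

The claim becomes true under the hypothesis $I(Y;Z_j\mid\Phi_g)\ge\delta_0$. The chain rule then gives $I(Y;\Phi_j)\ge I(Y;\Phi_g)+\delta_0$ for those clients, and $I(Y;\Phi_i)\ge I(Y;\Phi_g)$ holds for all the others.

**Theorem 3 of [1].** Its first conclusion says that, under general position hypotheses and for a suitable $\beta$, the minimizer of $\mathcal P^i(\theta)+\beta\|\theta-\nu^\star\|^2$ attains the best invariant risk in every environment of client $i$. Here $\nu^\star$ minimizes $\mathcal L$. The following example refutes this for every finite $\lambda\ge0$, even if each client chooses its own finite $\beta\ge0$.

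Use population squared loss and linear predictors $x\mapsto v^\top x$ on $\mathbb R^3$, where $\theta=(\Phi,\omega)$ and $v=\Phi^\top\omega$. Let $b_1,b_2,b_3$ be the standard basis. In the context $e(s,c)$, the vector $(X,\xi)$ is centered Gaussian with

$$Y=X_1+X_2+\xi,\quad \operatorname{Var}X_k=1,\quad\operatorname{Var}\xi=9,\quad\operatorname{Cov}(X_1,X_3)=s,\quad\operatorname{Cov}(X_3,\xi)=c,$$

and all other covariances zero. Define $e'(s,c)$ by exchanging coordinates 2 and 3. Let $Q=\{(0,1),(0,2),(\frac12,1)\}$. There are eight clients:

- Six clients each hold one of the contexts $e(s,c)$ or $e'(s,c)$ with $(s,c)\in Q$.
- Two clients, labelled $\pm$, each hold the three contexts $e(s,\pm c)$ with $(s,c)\in Q$. Both have $e(0,0)$ as a test environment.

The personal invariant features are $\{X_1,X_2\}$ or $\{X_1,X_3\}$, of rank 2. The global one is $X_1$, of rank 1. Assumption 1 of [1] holds with $Z_j=\{X_2\}$ on the five clients with unprimed contexts.

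General position of degree $r$ in dimension 3 [12] requires more than $3-r+3/r$ environments. It also requires that, for each $x\ne0$, the vectors $\mathbb E[XX^\top]x-\mathbb E[X\zeta]$ span more than $3-r$ dimensions, where $\zeta$ is the residual of the invariant predictor.

- *Clients $\pm$, with $r=2$ and $\zeta=\xi$.* The three vectors are $(x_1+sx_3,\ x_2,\ x_3+sx_1\mp c)$. Their span contains $b_3$, and they are not all multiples of $b_3$.
- *The first six clients, with $r=1$ and $\zeta=Y-X_1$.* Differences of the vectors give $b_2$ and $b_3$. Their first coordinates $x_1$, $\ x_1+x_3/2$ and $x_1+x_2/2$ cannot all vanish.

So the hypotheses hold. The risk in $e(0,0)$ is $9+\|v-v^\star\|^2$ with $v^\star=(1,1,0)$. The conclusion would therefore force $v=v^\star$ on both clients $\pm$.

At $v^\star$ each IRM penalty and its gradient vanish, so the gradient of $\mathcal P^\pm$ with respect to $v$ is $\mp8b_3$. Write $\nu^\star=(\Phi_\nu,\omega_\nu)$. Since $\omega\ne0$, stationarity in $(\Phi,\omega)$ requires $\beta>0$ and

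$$\Phi_\nu=\Phi+\sigma\,\omega b_3^\top,\qquad\omega_\nu=\omega+\sigma\,\Phi b_3,\qquad\sigma=\mp4/\beta.$$

Using $\omega^\top\Phi b_3=v^\star_3=0$, we obtain

$$\omega_\nu^\top\Phi_\nu b_3=\sigma\big(\|\omega\|^2+\|\Phi b_3\|^2\big).$$

The left side is the same for both clients. The right side is negative for client $+$ and positive for client $-$, which is a contradiction. If the model is parametrized by $v$ itself, stationarity gives $\nu^\star=v^\star+\sigma b_3$ and the same contradiction follows. ∎
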